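\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IK}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}[1]{\mathcal{#1}}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[A short proof of subordination for polynomials]
{A short proof of subordination for polynomials in free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Free probability, subordination, conditional expectation, linearization, Boolean cumulants}
\subjclass[2020]{Primary: 46L54.}

\begin{document}

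\begin{abstract}
Lehner and Szpojankowski computed the conditional expectations of the resolvent
of a polynomial in free random variables, as formal power series and, for
bounded self-adjoint variables, near the origin. In a linearization of the
resolvent, each variable to be integrated out is replaced by a matrix, and
these matrices are determined by a fixed point equation. We derive their
theorem from the definition of freeness by a few lines of linear algebra. The
resolvent is split according to the first letter of reduced words, and each
piece is found in closed form. For bounded self-adjoint variables the same
lines prove the replacement formula for every invertible matrix pencil whose
inverse has invertible expectation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Outline}
Free probability began with Voiculescu's study of free products and of the
space of reduced words on which they act \cite{V85}. One of its central
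phenomena is subordination \cite{V93,Biane}: if $a$ and $b$ are free and
self-adjoint, then the conditional expectation of a resolvent of $a+b$ given
$a$ is a resolvent of $a$. This remains true with operator coefficients
\cite{V00}, and together with linearization it determines the distribution of
any self-adjoint polynomial in free variables \cite{BMS}. Lehner and
Szpojankowski \cite{LS} went on to compute the conditional expectations of the
resolvent of an arbitrary polynomial. Their main result is
Theorem~\ref{thm:main} below, and the purpose of this paper is to give a
simpler proof of it.

The proof in \cite{LS} rests on a differential calculus for two Boolean
cumulant functionals. This calculus requires in turn the formula for cumulants
of products and the expansion of mixed Boolean cumulants over coloured
non-crossing partitions from \cite{FMNS}. The recent extension to conditional
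freeness \cite{CLS} follows the same route.

The shortest alternative known to us starts from the additivity of the
operator-valued $R$-transform, proved by Haagerup's method \cite{Haagerup}; see
\cite{Lehner,Aagaard,CJ}. There one constructs the subordination functions by
local inversion, uses them to form centered resolvents, and expands the
resolvent of the sum into a series of alternating products, which converges
near infinity. Conditional expectations can then be reached with the triangular
matrix construction of Belinschi and Bercovici \cite{BB}.

Our proof needs no partitions, no derivations, no inverse function or fixed
point theorem, and no series of alternating products. It consists of three
steps.
\begin{enumerate}[(i)]
\item Define the unknown matrices explicitly, as
$F_j=\varphi(a_jR)\varphi(R)^{-1}$, where $R$ is the inverse of the linearizing
pencil $T$.
\item In the equation $RT=1$, collect the reduced words which begin with the
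$j$-th variable. This gives the corresponding part of $R$ in closed form.
\item Apply the conditional expectation. This yields the formula, and the case
of conditioning on a single variable is the fixed point equation.
\end{enumerate}

Both ingredients have a history. Splitting a free product into branches at the
root is classical for random walks \cite{Woess,Quenell}. It underlies the
operator models for subordination of Lenczewski \cite{Lenczewski}, see also
\cite{ALS,Liu}, which are the closest relatives of step (ii). Quotients as in
step (i) serve as approximate subordination functions for random matrices in
the work of Pastur and Vasilchuk \cite{PV} and Kargin \cite{Kargin}. Our
contribution is the direct derivation of identity \eqref{eq:key} below, and the
observation that it contains both the formula and the fixed point equation.

The results are stated in the next subsection. Section~\ref{sec:prelim}
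collects the standard facts on reduced words, and Section~\ref{sec:proof}
contains the proofs. Appendix~\ref{app} checks that our definitions agree with
those of \cite{LS}.

\subsection{Subordination for general polynomials}
Like \cite{LS}, we treat a formal and an analytic setting.
\begin{itemize}
\item[(F)] The variables $a_1,\dots,a_n$ are non-commuting indeterminates, and
$\varphi$ is any unital linear functional on $\IC\langle a_1,\dots,a_n\rangle$
for which they are free. We put $\IK=\IC[[z]]$ and
$\alg{M}=\IC\langle a_1,\dots,a_n\rangle[[z]]$.
\item[(W)] The variables $a_1,\dots,a_n$ are free self-adjoint generators of a
von Neumann algebra $\alg{M}$ with a faithful normal state $\varphi$. We put
$\IK=\IC$.
\end{itemize}
Elements of $\IK$ are called scalars. For $I\subseteq[n]=\{1,\dots,n\}$ we
write $\E_I$ for the conditional expectation onto the algebra generated by
$(a_i)_{i\in I}$, see Section~\ref{ssec:condexp}; in particular
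$\E_\emptyset=\varphi$. These maps are applied to matrices entrywise.

A \emph{linearization} of the resolvent of a non-commutative polynomial $P$ of
degree $m$ is an identity
\begin{equation}\label{eq:lin}
(1-z^mP(a_1,\dots,a_n))^{-1}=u^t\Psi v,
\qquad
\Psi=\Bigl(1-z\sum_{i=1}^nC_ia_i\Bigr)^{-1},
\end{equation}
with $u,v\in\IC^N$ and $C_i\in M_N(\IC[z])$. We denote by $\beta_k$ the Boolean
cumulants and put $\widetilde\eta_a(w)=\sum_{k\ge1}\beta_k(a,\dots,a)w^{k-1}$.
Identities involving $z$ are meant as formal power series in setting (F), and
for $z$ in a neighbourhood of $0$ in setting (W).

\begin{theorem}[{Lehner and Szpojankowski \cite[Theorems 1.3 and 6.12]{LS}}]
\label{thm:main}
In setting \textup{(F)} or \textup{(W)}, let a linearization \eqref{eq:lin} be
given.
\begin{enumerate}[(i)]
\item The system
\begin{equation}\label{eq:fix}
F_i=\widetilde\eta_{a_i}\Bigl(z\Bigl(1-z\sum_{j\ne i}C_jF_j\Bigr)^{-1}C_i\Bigr),
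\qquad i=1,\dots,n,
\end{equation}
has exactly one solution with $F_i\in M_N(\IC[[z]])$, namely
\begin{equation}\label{eq:series}
F_i=\sum_{k\ge0}z^k\sum_{i_1,\dots,i_k}
\beta_{k+1}(a_i,a_{i_1},\dots,a_{i_k})\,C_{i_1}\dotsm C_{i_k}.
\end{equation}
In setting \textup{(W)} this solution is analytic at $0$.
\item For every $I\subseteq[n]$,
\begin{equation}\label{eq:main}
\E_I\bigl[(1-z^mP(a_1,\dots,a_n))^{-1}\bigr]
=u^t\Bigl(1-z\sum_{i\in I}C_ia_i-z\sum_{j\notin I}C_jF_j\Bigr)^{-1}v.
\end{equation}
In particular, the moment generating function of $P(a_1,\dots,a_n)$ satisfies
$M(z^m)=u^t(1-z\sum_{j=1}^nC_jF_j)^{-1}v$.
\end{enumerate}
\end{theorem}

We deduce this from a statement about a single pencil, which involves no small
parameter.

\begin{theorem}[Subordination for invertible pencils]\label{thm:pencil}
In setting \textup{(F)} or \textup{(W)}, let $T=B_0-\sum_{i=1}^nB_ia_i$ with
$B_0,\dots,B_n\in M_N(\IK)$. Assume that $T$ has an inverse
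$R\in M_N(\alg{M})$ and that $G=\varphi(R)$ is invertible in $M_N(\IK)$. For
$I\subseteq[n]$ put
\[
F_j=\varphi(a_jR)\,G^{-1},
\qquad
T_I=B_0-\sum_{i\in I}B_ia_i-\sum_{j\notin I}B_jF_j .
\]
Then $T_I\,\E_I[R]=1$.
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item With $H=(1-z\sum_{j\notin I}C_jF_j)^{-1}$, the inverse matrix in
\eqref{eq:main} equals $(1-zH\sum_{i\in I}C_ia_i)^{-1}H$. This is the first of
the two forms given in \cite[Theorem 6.12]{LS}. In the second one the sign of
$C_jF_j$ is misprinted; it is correct in \cite[Theorem 1.3]{LS}.
\item In setting (W) the von Neumann algebra $M_N(\alg{M})$ is finite (see
Section~\ref{ssec:condexp}), so one-sided inverses are two-sided. Thus
Theorem~\ref{thm:pencil} says that $\E_I[R]=T_I^{-1}$.
\end{enumerate}
\end{remark}

\begin{example}
In setting (W), let $B_1,\dots,B_n$ be self-adjoint and let $\im B_0$ be
positive definite. Then $T$ is invertible and $\im R=-R(\im B_0)R^*$ is
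negative and invertible, so $G$ is invertible too. Theorem~\ref{thm:pencil}
therefore gives subordination on the whole matrix upper half-plane, without
analytic continuation. For $R=(\lambda-a_1-a_2)^{-1}$ with $\im\lambda>0$ it is
Biane's formula
\[
\E_{\{1\}}[R]=(\omega(\lambda)-a_1)^{-1},
\qquad
\omega(\lambda)=\lambda-\frac{\varphi(a_2R)}{\varphi(R)} .
\]
\end{example}

\section{Preliminaries}\label{sec:prelim}

\subsection{Freeness and reduced words}
Let $\alg{P}_I$ be the unital complex algebra generated by $(a_i)_{i\in I}$,
let $\alg{P}=\alg{P}_{[n]}$, and write $x^\circ=x-\varphi(x)$.

\begin{definition}
A \emph{reduced word} with indices $i_1,\dots,i_r$, where $r\ge1$ and
$i_s\ne i_{s+1}$, is a product $w=x_1\dotsm x_r$ with $x_s\in\IC[a_{i_s}]$ and
$\varphi(x_s)=0$. The variables $a_1,\dots,a_n$ are \emph{free} if $\varphi$
vanishes on all reduced words. We denote by $\alg{W}_j$ the linear span of the
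reduced words with first index $i_1=j$.
\end{definition}

A reduced word is multiplied by a generator according to the rule
\begin{equation}\label{eq:mult}
wa_i=
\begin{cases}
w\,a_i^\circ+\varphi(a_i)\,w&\text{if }i_r\ne i,\\
x_1\dotsm x_{r-1}(x_ra_i)^\circ+\varphi(x_ra_i)\,x_1\dotsm x_{r-1}&\text{if }i_r=i.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:words}
\begin{enumerate}[(i)]
\item $\alg{W}_ja_i\subseteq\alg{W}_j$ for $i\ne j$, and
$(\IC1+\alg{W}_j)a_j\subseteq\IC1+\alg{W}_j$.
\item $\alg{P}=\IC1\oplus\alg{W}_1\oplus\dots\oplus\alg{W}_n$. In setting
\textup{(W)} this sum is orthogonal for $\langle x,y\rangle=\varphi(y^*x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every term in \eqref{eq:mult} retains the first index of $w$, except that
the last one is a constant when $r=1$ and $i_1=i$. Moreover
$a_j=\varphi(a_j)+a_j^\circ$.

(ii) By (i) the sum is a right ideal containing $1$, so it equals $\alg{P}$. In
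setting (W), if reduced words $w,w'$ have different first indices, then $w^*w'$
is reduced and $\varphi(w^*w')=0$. Also $\varphi(w)=0$, so the sum is
orthogonal. In setting (F), the \emph{centered monomial}
$(a_{i_1}^{k_1})^\circ\dotsm(a_{i_r}^{k_r})^\circ$, where $i_s\ne i_{s+1}$ and
$k_s\ge1$, differs from $a_{i_1}^{k_1}\dotsm a_{i_r}^{k_r}$ by terms of lower
degree. Hence $1$ and the centered monomials form a basis of $\alg{P}$, and
those with $i_1=j$ span $\alg{W}_j$.
\end{proof}

\subsection{Conditional expectations}\label{ssec:condexp}
In both settings $\E_I$ is a unital, $\varphi$-preserving
$\alg{P}_I$-bimodule map such that
\begin{equation}\label{eq:kill}
\E_I[\alg{W}_j]=0\qquad\text{for }j\notin I.
\end{equation}

In setting (W), the state $\varphi$ is a trace, because a free product of
traces is a trace \cite[Proposition~5.19]{NS}. So $\E_I$ exists, and it extends
to the orthogonal projection of $L^2(\alg{M},\varphi)$ onto the closure of
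$\alg{P}_I$. For $j\notin I$, Lemma~\ref{lem:words}(i) gives
$\varphi(\alg{W}_j\alg{P}_I)=0$, which is \eqref{eq:kill}.

In setting (F), we define $\E_I$ as the projection onto $\alg{P}_I$ which
annihilates the centered monomials having an index outside $I$. Its kernel is
spanned by all reduced words with such an index. This gives \eqref{eq:kill} and
$\varphi\circ\E_I=\varphi$. By \eqref{eq:mult} and its mirror image,
multiplication by $a_i$ can only add or remove the index $i$. So the kernel is
a $\alg{P}_I$-bimodule and $\E_I$ is a bimodule map. We extend $\varphi$ and
$\E_I$ to $\alg{M}$ coefficientwise.

\subsection{Decomposition by the first letter}
In setting (F) put $\alg{H}=\alg{M}$ and $\alg{H}_j=\alg{W}_j[[z]]$. In setting
(W) put $\alg{H}=L^2(\alg{M},\varphi)$ and let $\alg{H}_j$ be the closure of
$\alg{W}_j$. In either case $\alg{H}$ is a right $\alg{M}$-module containing
$\alg{M}$. Lemma~\ref{lem:words} and \eqref{eq:kill} extend, coefficientwise or
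by continuity, to
\begin{gather}
\alg{H}=\IK1\oplus\alg{H}_1\oplus\dots\oplus\alg{H}_n,\label{eq:H1}\\
a_j\in\IK1+\alg{H}_j\quad\text{and}\quad
\alg{H}_ja_i\subseteq\IK1+\alg{H}_j\qquad\text{for all }i,j,\label{eq:H2}\\
\E_I[\alg{H}_j]=0\quad\text{for }j\notin I,
\qquad\text{in particular }\varphi(\alg{H}_j)=0.\label{eq:H3}
\end{gather}
Section~\ref{sec:proof} uses freeness only through these three lines.

\subsection{Boolean cumulants}
The Boolean cumulants are defined by the recurrence
\begin{equation}\label{eq:bool}
\varphi(x_1\dotsm x_r)=\sum_{k=1}^r\beta_k(x_1,\dots,x_k)\,\varphi(x_{k+1}\dotsm x_r).
\end{equation}
For a single variable it reads
\begin{equation}\label{eq:eta}
\varphi\bigl(a(1-wa)^{-1}\bigr)=\widetilde\eta_a(w)\,\varphi\bigl((1-wa)^{-1}\bigr).
\end{equation}
In particular $\widetilde\eta_a$ converges near $0$ when $a$ is bounded. Since
\eqref{eq:eta} is an identity of power series in one variable, we may
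substitute for $w$ any matrix in $zM_N(\IC[[z]])$ in setting (F), and any
complex matrix of small norm in setting (W).

\section{Linearization and conditional expectations}\label{sec:proof}

\subsection{Invertible pencils}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
By \eqref{eq:H1} we can write $R=G+R_1+\dots+R_n$, where $R_j$ has entries in
$\alg{H}_j$. Then
\[
1=RT=GB_0+\sum_{j=1}^n\,(R_jT-GB_ja_j).
\]
By \eqref{eq:H2} the $j$-th bracket has entries in $\IK1+\alg{H}_j$. Since the
sum \eqref{eq:H1} is direct, each bracket is a scalar matrix $D_j$. Multiplying
on the right by $R$, we get
\[
R_j=(GB_ja_j+D_j)R .
\]
Applying $\varphi$ gives $0=(GB_jF_j+D_j)G$. Hence $D_j=-GB_jF_j$, that is,
\begin{equation}\label{eq:key}
R_j=GB_j(a_j-F_j)R .
\end{equation}
Consequently
\[
T_IR=TR+\sum_{j\notin I}B_j(a_j-F_j)R=1+G^{-1}\sum_{j\notin I}R_j .
\]
Now apply $\E_I$. The left side becomes $T_I\,\E_I[R]$ by the module property,
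and the right side becomes $1$ by \eqref{eq:H3}.
\end{proof}

\subsection{The fixed point equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B_0=1$ and $B_i=zC_i$, so that $R=\Psi$. The matrices $T$, $G$ and $T_I$
are all of the form $1+O(z)$ and hence invertible. In setting (W) the matrices
$F_i=\varphi(a_i\Psi)G^{-1}$ are analytic at $0$, because $\Psi$ is.
Theorem~\ref{thm:pencil} gives $\E_I[\Psi]=T_I^{-1}$, and multiplying by $u^t$
and $v$ we obtain \eqref{eq:main} for these $F_i$. It remains to show that they
are the matrices described in part (i).

Put $H_i=(1-z\sum_{j\ne i}C_jF_j)^{-1}$ and $w_i=zH_iC_i$. For $I=\{i\}$ the
formula just proved reads $\E_{\{i\}}[\Psi]=(1-w_ia_i)^{-1}H_i$. Therefore, by
\eqref{eq:eta},
\[
F_iG=\varphi\bigl(a_i\,\E_{\{i\}}[\Psi]\bigr)
=\widetilde\eta_{a_i}(w_i)\,\varphi\bigl(\E_{\{i\}}[\Psi]\bigr)
=\widetilde\eta_{a_i}(w_i)\,G ,
\]
which is \eqref{eq:fix}.

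If two power series solutions of \eqref{eq:fix} agree modulo $z^r$, $r\ge0$,
then the corresponding right sides agree modulo $z^{r+1}$, and so do the
solutions. This proves uniqueness.

Finally, write down \eqref{eq:bool} for $\varphi(a_ia_{i_1}\dotsm a_{i_k})$,
multiply by $z^kC_{i_1}\dotsm C_{i_k}$, and sum over $k$ and $i_1,\dots,i_k$.
The result says that $\varphi(a_i\Psi)$ equals the series in \eqref{eq:series}
multiplied on the right by $G$. So this series is $F_i$.
\end{proof}

\begin{remark}[Relation to Haagerup's method]
With $Y_j=GB_j(a_j-F_j)$, identity \eqref{eq:key} can be written as
$(1-Y_j)R_j=Y_j(G+\sum_{l\ne j}R_l)$. When the $Y_j$ are small, iteration
expands $R$ into alternating products of the matrices $(1-Y_j)^{-1}-1$. This is
the kind of series used in \cite{Haagerup,Lehner}. That method needs to know in
advance that these matrices are centered, which is why it must construct the
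subordination functions first. Here the fixed point equation is a conclusion,
and the series is never formed.
\end{remark}

\appendix
\section{Boolean cumulants and the formal conditional expectation}\label{app}

Two objects in \cite[Theorem 6.12]{LS} are defined differently from ours.
First, the matrix $F_i$ is given there as the part of the sum
\eqref{eq:series} in which $k=0$ or $i_k=i$. Second, since $\varphi$ need not
be faithful in setting (F), the map $\E_I$ is specified there by a formula in
Boolean cumulants. The following lemma reconciles the definitions. Its content
is known \cite{FMNS,LS19,LS}, and we derive it from Lemma~\ref{lem:words} so
that nothing depends on those papers. The elements $y_r$ in the proof are, up
to reversal, the Boolean Appell polynomials of \cite{Anshelevich}.

\begin{lemma}\label{lem:compare}
Let $J=[n]\setminus I$, let $x_1\in\alg{P}_J$ and
$x_2,\dots,x_r\in\alg{P}_I\cup\alg{P}_J$. Then
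\begin{enumerate}[(i)]
\item $\beta_r(x_1,\dots,x_r)=0$ if $r\ge2$ and $x_r\in\alg{P}_I$;
\item $\E_I[x_1\dotsm x_r]=\sum_{k=1}^r\beta_k(x_1,\dots,x_k)\,\E_I[x_{k+1}\dotsm x_r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_0=1$ and
\[
y_r=x_1\dotsm x_r-\sum_{k=1}^r\beta_k(x_1,\dots,x_k)\,x_{k+1}\dotsm x_r
=y_{r-1}x_r-\beta_r(x_1,\dots,x_r).
\]
By \eqref{eq:bool}, $\varphi(y_r)=0$ for $r\ge1$. By Lemma~\ref{lem:words}(i),
the space $\alg{W}=\sum_{j\in J}\alg{W}_j$ satisfies
$\alg{W}\alg{P}_I\subseteq\alg{W}$ and
$(\IC1+\alg{W})\alg{P}_J\subseteq\IC1+\alg{W}$. Inductively, each $y_r$ with
$r\ge1$ lies in $\IC1+\alg{W}$ and, being centered, in $\alg{W}$. Thus
$\E_I[y_r]=0$, which is (ii). In the situation of (i) we have
$y_{r-1}x_r\in\alg{W}$, so $\beta_r(x_1,\dots,x_r)=\varphi(y_{r-1}x_r)=0$.
\end{proof}

Part (i) with $J=\{i\}$ shows that the terms of \eqref{eq:series} with $k\ge1$
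and $i_k\ne i$ vanish. So the two definitions of $F_i$ agree.

Next let $c_s\in\alg{P}_J$ and $b_s\in\alg{P}_I$, and apply (ii) to
$c_1b_1c_2\dotsm b_{r-1}c_r$. The cumulants of even order vanish by (i), so
\begin{multline*}
\E_I[c_1b_1c_2\dotsm b_{r-1}c_r]
=\beta_{2r-1}(c_1,b_1,\dots,c_r)\\
+\sum_{k=1}^{r-1}\beta_{2k-1}(c_1,b_1,\dots,c_k)\,b_k\,\E_I[c_{k+1}b_{k+1}\dotsm c_r].
\end{multline*}
By iteration this equals
\[
\sum_{p=0}^{r-1}\ \sum_{0=k_0<k_1<\dots<k_{p+1}=r}b_{k_1}\dotsm b_{k_p}
\prod_{s=0}^p\beta_{2(k_{s+1}-k_s)-1}(c_{k_s+1},b_{k_s+1},\dots,c_{k_{s+1}}).
\]
In \cite[Section 4]{LS} the formal conditional expectation is defined as the
unital $\alg{P}_I$-bimodule map with these values. It therefore coincides with
$\E_I$.

\end{document}
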